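\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Er}{\mathcal E}
\newcommand{\risk}{\mathcal R}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\erf}{erf}

\title{Stochastic Gradient Descent in two-layer neural networks above the critical learning rate: ODEs in the ``no ODEs'' region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-pass stochastic gradient descent (SGD) on a two-layer network with Gaussian inputs in dimension $d$ follows the ODEs of Saad and Solla when the ratio $\eta$ of learning rate to width is bounded. When $\eta$ diverges, the known guarantee covers about $d/\eta^2$ steps, and it is empty for $\eta\ge\sqrt d$. For saturating activations such as $\erf$ and $\tanh$, with noisy labels, we prove that the same ODEs describe SGD for every polynomially large $\eta$, after an initial layer, and for a number of steps of order $\eta d\log d$. The relative error decreases during the first $\eta d$ steps, depends only logarithmically on the width, and has the optimal order at fixed width. The longer horizon changes the phase diagram: a wide $\erf$ student learns a single teacher neuron perfectly in both the ``bad learning'' and the ``no ODEs'' regions, with the transition at a sample size of order $\eta d$.
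\end{abstract}

\section{Introduction}

For a two-layer network trained on Gaussian data labelled by a teacher, the population risk depends only on the matrix $\Omega$ of overlaps between hidden units. Saad and Solla \cite{saad} derived ODEs for this matrix under one-pass SGD, at fixed width $p$ and learning rate $\gamma$, as the input dimension $d$ diverges. Veiga, Stephan, Loureiro, Krzakala and Zdeborov\'a \cite{veiga} let $p$ and $\gamma$ depend on $d$. Write $\eta=\gamma/p$ and $\delta t=\max(\eta,\eta^2)/d$. Their main theorem states that, if the activation and the drift of the ODEs are Lipschitz, the overlaps after $\nu$ steps and the ODE solution $\bar\Omega$ satisfy
\begin{equation}\label{eq:old}
\E\|\Omega^\nu-\bar\Omega(\tau)\|_\infty\le e^{C\tau}\log(p)\sqrt{\delta t},\qquad \tau=\nu\,\delta t .
\end{equation}
For $\gamma\propto d^{-\delta}$ and $p\propto d^\kappa$, so that $\eta\propto d^{-(\kappa+\delta)}$, they obtain four phases: perfect learning ($\kappa+\delta>0$, green in their diagram), a plateau ($\kappa+\delta=0$, blue), bad learning ($-1/2<\kappa+\delta<0$, orange), and no ODEs ($\kappa+\delta<-1/2$, red).

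The bound \eqref{eq:old} says little about the half-plane $\kappa+\delta<0$. In the orange region it expires before the teacher--student overlaps have moved. In the red region $\delta t$ diverges, so one step can multiply the norm of a unit by a power of $d$, and the bound is empty.

This paper treats that half-plane. A saturating unit of norm $R$ responds to only a fraction $1/R$ of the samples. Large steps inflate the norms, after which updates become rare, and small compared with the weights. A law of large numbers then takes over, however large $\delta t$ is. Our \textbf{main contributions} are the following.

\begin{description}[wide=2pt]
\item[C1] For $\eta$ above a constant, we replace the right-hand side of \eqref{eq:old} by
\[
Ce^{C\tau/\eta^3}(\varepsilon+\varepsilon^2),\qquad \varepsilon\asymp\frac{\sqrt{\delta t\,\log(p+k)}}{(1+\tau)^{1/3}},
\]
where $k$ is the teacher width and errors are measured relative to the norms of the units (Theorem~\ref{th:main}). We do not assume that $\delta t$ is small, that the drift is Lipschitz, or that the iterates are bounded. Table~\ref{tab} compares the ranges of validity.
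\item[C2] At fixed widths, neither the term $\varepsilon$ nor the term $\varepsilon^2$ can be improved (Proposition~\ref{prop:lower}).
\item[C3] For the $\erf$ activation we determine what is learned on the new time scale (Theorem~\ref{th:learn}). At a sample size of order $d^{1+|\kappa+\delta|}$, the risk of a wide student falls from that of the zero predictor to that of the unspecialized plateau of \cite{saad}. For one teacher neuron it falls to zero.
\end{description}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Region & Bound \eqref{eq:old} & Theorem \ref{th:main}\\
\midrule
$-1/2<\kappa+\delta<0$ & $\nu\le c\,d^{1-2|\kappa+\delta|}\log d$ & $\nu\le c\,d^{1+|\kappa+\delta|}\log d$\\
$\kappa+\delta\le-1/2$ & none & $d^{|\kappa+\delta|-1/2}\log^{3/2}(p+k)\ll\nu\le c\,d^{1+|\kappa+\delta|}\log d$\\
\bottomrule
\end{tabular}
\caption{Numbers of steps $\nu$ for which the relative error is proved to vanish as $d\to\infty$.}\label{tab}
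\end{table}

\paragraph{Relation to previous work --}
The ODEs of \cite{saad} were justified at fixed $p$ and $\gamma$ in \cite{goldt}, and \cite{veiga} is the closest result to ours. Arnaboldi et al.\ \cite{arnaboldi} state \eqref{eq:old} without the logarithm, for bounded iterates and $\eta=O(1)$. The limit theorems of \cite{benarous,collins,rangriz} concern step sizes at or below the critical scale, which is $\eta\asymp1$ here. The mean-field bounds of \cite{mei} and the extensive-width theory of \cite{zhou} concern small steps. We know of no earlier deterministic approximation in the red region, or on the time scale $\eta d$ in the orange one.

Parts of the mechanism have appeared before. That solutions of the ODEs have diverging norms at large fixed learning rates was observed in \cite{biehl,saad}. The thinning of the set of active samples, and a resulting exponent $1/3$, appear in studies of softmax models \cite{kuhn,liu}. Recovery from arbitrarily large steps is proved for classification of separable data in \cite{wu,emmanouilidis}, through bounds on the training loss. Our proof starts from the drift--martingale decomposition of \cite{wang,veiga}. It also uses Gaussian interpolation \cite{price} and the classical device of isolating a ridge function by finite differences \cite{pinkus}.

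\section{Setting}

We use the model of \cite{veiga}. Let $u_j=w_j/\sqrt d$, $j\in[p]$, be the rescaled student weights, and $u_{p+r}=w_r^*/\sqrt d$, $r\in[k]$, the rescaled teacher weights. The indices $j,l$ denote student units and $a,b$ denote arbitrary units. For an input $x\sim\mathcal N(0,I_d)$, the local fields are $\lambda_a=u_a\cdot x$. The residuals without and with label noise are
\[
\Er_0=\frac1k\sum_{r=1}^k\sigma(\lambda_{p+r})-\frac1p\sum_{j=1}^p\sigma(\lambda_j),\qquad \Er=\Er_0+\sqrt\Delta\,\zeta ,
\]
where $\zeta$ is independent of $x$, with mean zero and variance one. The fields are centred Gaussian with covariance
\[
\Omega=(u_a\cdot u_b)_{a,b}=\begin{pmatrix}Q&M\\M^\top&P\end{pmatrix},
\]
and the population risk is $\risk(\Omega)=\frac12\E\,\Er_0^2$. We write $q_{jl}$ for the entries of $Q$, and $Q_S$ for its principal submatrix on $S\subset[p]$.

\paragraph{One-pass gradient descent --}
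Put $g_j=\sigma'(\lambda_j)\Er$ and $g_{p+r}=0$. A step on the square loss with a fresh sample $(x^\nu,\zeta^\nu)$ is
\[
u_j^{\nu+1}=u_j^\nu+\frac\eta d\,g_j^\nu x^\nu,\qquad \eta=\frac\gamma p .
\]
We consider $\eta\ge1$, so that $\delta t=\eta^2/d$. Dropping the index $\nu$ on the right,
\begin{equation}\label{eq:step}
\Omega^{\nu+1}_{ab}-\Omega^\nu_{ab}=\delta t\Big[\frac{g_a\lambda_b+g_b\lambda_a}{\eta}+\frac{|x|^2}{d}\,g_ag_b\Big].
\end{equation}
The ODEs are
\begin{equation}\label{eq:ode}
\frac{d\bar\Omega}{d\tau}=\psi(\bar\Omega),\qquad \psi=\frac A\eta+B,\qquad A_{ab}(\Omega)=\E[g_a\lambda_b+g_b\lambda_a],\qquad B_{ab}(\Omega)=\E[g_ag_b],
\end{equation}
with expectations over $\lambda\sim\mathcal N(0,\Omega)$ and $\zeta$. In the terminology of \cite{veiga}, $A$ is the learning term and $B$ is the noise term.

\paragraph{Assumptions --}
Fix a constant $K\ge2$.
\begin{enumerate}[label=(A\arabic*)]
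\item $\sigma$ is $C^3$, $\sigma'(0)\ne0$, $|\sigma|\le K$, and $|\sigma^{(i)}(z)|\le Ke^{-|z|/K}$ for $i=1,2,3$.
\item $1/K\le\Delta\le K$ and $\E e^{\zeta^2/K}\le2$.
\item The initial weights are deterministic, $\Omega^0_{aa}\le K$ for all $a$, and $Q^0_S\succeq K^{-1}I$ whenever $|S|\le2$.
\item $p,k,\eta\le d^K$.
\end{enumerate}
Assumption (A1) covers $\erf$, $\tanh$ and the logistic function. Assumption (A3) involves only pairs of units, so it allows $p\gg d$. Standard Gaussian student weights satisfy it with probability tending to one, and the results then hold conditionally on them. Assumption (A4) covers all power-law scalings.

Unless stated otherwise, $c,C>0$ are constants that depend only on $K$ and $\sigma$ and may change from line to line. The same holds for the constants implicit in $O(\cdot)$ and $\asymp$.

\section{Main results}

The student units will have norms of order
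\[
R(\tau)=(1+\tau)^{1/3}.
\]
We therefore measure each overlap against the norms of the two units involved:
\[
\|X\|_\tau=\max\Big(\max_{j,l}\frac{|X_{jl}|}{R(\tau)^2},\ \max_{j,r}\frac{|X_{j,p+r}|}{R(\tau)}\Big).
\]
The teacher block is omitted because it is constant. Let $L=1+\log(p+k)$.

\begin{theorem}[Deterministic limit above the critical learning rate]\label{th:main}
There are constants $\eta_0,c,C$ such that the following holds under (A1)--(A4) when $\eta\ge\eta_0$. The ODE \eqref{eq:ode} with $\bar\Omega(0)=\Omega^0$ has a unique global positive semidefinite solution, and $cR(\tau)^2\le\bar q_{jj}(\tau)\le CR(\tau)^2$. For every integer $\nu\ge0$, with
\[
\tau=\nu\,\delta t,\qquad \varepsilon=\frac{\sqrt{L\,\delta t}}{(1+\tau)^{1/3}},
\]
we have
\begin{align}
\E\|\Omega^\nu-\bar\Omega(\tau)\|_\tau&\le Ce^{C\tau/\eta^3}(\varepsilon+\varepsilon^2),\label{eq:main}\\
\E|\risk(\Omega^\nu)-\risk(\bar\Omega(\tau))|&\le Ce^{C\tau/\eta^3}\varepsilon.\label{eq:mainrisk}
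\end{align}
\end{theorem}

The exponent is $\tau/\eta^3=\nu/(\eta d)$. The exponential factor thus stays bounded for $\eta d$ steps, by which time $\varepsilon$ has decreased to order $\sqrt{L/d}$, whatever the learning rate. On this interval the rate is sharp at fixed widths.

\begin{proposition}[Lower bounds]\label{prop:lower}
In the setting of Theorem \ref{th:main}, let $c,C$ also depend on $p$ and $k$.
\begin{enumerate}[label=(\alph*)]
\item If $1\le\tau\le\eta^3$ and $\varepsilon\le c$, then $\E|q_{11}^\nu-z|\ge c\,\varepsilon R(\tau)^2$ for every real number $z$.
\item If $\nu\ge1$ and $\varepsilon\ge C$, then $\E|q_{11}^\nu-\bar q_{11}(\tau)|\ge c\,\varepsilon^2R(\tau)^2$.
\end{enumerate}
\end{proposition}

Part (a) applies to every deterministic approximation, not only to \eqref{eq:ode}. Both statements are proved in Appendix~\ref{app:stoch}. The proof of the theorem has to overcome three obstacles.

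First, the drift of saturated units is singular where two of them are parallel, and when $\delta t\gg1$ the first step typically makes them nearly parallel. We show that a step, whatever its length, can barely shrink the Gram matrix of a pair (Lemma~\ref{lem:sep}). This weak separation is enough for the noise term to push any four units apart (Lemma~\ref{lem:ell}).

Second, even on separated configurations the Lipschitz constant of the drift is only bounded by $C/(1+\tau)$. Gr\"onwall's inequality would then lose an uncontrolled power of $\eta$. We show that this part of the drift is triangular: errors in the angles feed errors in the norms, and the latter are damped (Lemma~\ref{lem:lip}). All remaining terms are integrable up to $\tau=\eta^3$.

Third, the martingale increments need not be small. We bound their sum in terms of a random clock that measures how many samples each unit has responded to (Lemma~\ref{lem:mart}).

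\paragraph{Orange region --}
Here $L\,\delta t\to0$, and \eqref{eq:main} gives
\[
\E\|\Omega^\nu-\bar\Omega(\tau)\|_\infty\le Ce^{C\tau/\eta^3}(1+\tau)^{1/3}\sqrt{L\,\delta t}.
\]
For $\tau\le\eta^3$, the exponential in \eqref{eq:old} has become a cube root. The horizon is longer by a factor $\eta^3$. The learning term $A/\eta$, which is negligible for bounded $\tau$, must be kept on this horizon.

\paragraph{Red region --}
Here $\delta t\to\infty$, but $\varepsilon\le(L^{3/2}\sqrt{\delta t}/\nu)^{1/3}$. The ODEs become accurate once $\nu\gg L^{3/2}\eta/\sqrt d$, and the same holds on the boundary $\kappa+\delta=-1/2$. At fixed widths, Proposition~\ref{prop:lower}(b) shows that the mean relative error diverges for $1\le\nu\ll\eta/\sqrt d$. So the ODEs do fail, but in an initial layer whose length is a fraction $d^{-3/2}$ of the time scale $\eta d$.

\section{Discussion and special cases}

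We now take $\sigma(z)=\erf(z/\sqrt2)$ and $P=I_k$, as in the experiments of \cite{veiga}. The zero predictor has risk $1/(6k)$. In our normalization, the unspecialized plateau found in \cite{saad} at small learning rate has risk
\[
\risk_k=\frac1{6k}-\frac1\pi\arcsin\frac1{2k}.
\]
In particular $\risk_1=0$.

\begin{theorem}[Learning on the time scale $\eta d$]\label{th:learn}
Take $\sigma(z)=\erf(z/\sqrt2)$ and $P=I_k$ in Theorem \ref{th:main}, and let $\eta_0,C$ also depend on $k$. Write $\nu=t\eta d$.
\begin{enumerate}[label=(\alph*)]
\item If $t\le1$, then
$\displaystyle \E\Big|\risk(\Omega^\nu)-\frac1{6k}-\frac1{2p}\Big|\le C\Big(t^{1/3}+\frac1{R(\tau)}+\varepsilon\Big)$.
\item If $t\ge1$, then
$\displaystyle \E|\risk(\Omega^\nu)-\risk_k|\le C\Big(\frac1p+t^{-2/3}\Big)+Ce^{Ct}\Big(\frac1{\sqrt\eta}+\sqrt{\frac Ld}\Big)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sym}. No initial correlation with the teacher is required.

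\subsection{Finite hidden layer: $\kappa=0$}
Let $\delta<0$. Once the units have saturated and the initial layer has passed, the student is worse than the zero predictor for as long as $\nu\ll\eta d$. It behaves as an average of $p$ independent signs. When $t\to\infty$ with $t=o(\log d)$, its risk comes within $O(1/p)$ of $\risk_k$. For a large enough fixed width, bad learning is therefore followed by a phase in which the student improves on the zero predictor.

\subsection{Wide hidden layer: $\kappa>0$}
Let $\kappa+\delta<0$ and $k=1$. By Theorem~\ref{th:learn},
\[
\E\,\risk(\Omega^\nu)\to0\qquad\text{if }\nu=t\,d^{1+|\kappa+\delta|},\quad t\to\infty,\quad t=o(\log d),
\]
while the risk tends to $1/6$ if $t\to0$ slowly enough. Perfect learning thus occurs in the orange and red regions, despite the label noise and with a constant learning rate. The sample size in the green region of \cite{veiga} is $d^{1+\kappa+\delta}$, so the exponent $1+|\kappa+\delta|$ describes both sides of the critical line.

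The network that is learned is not a copy of the teacher. Each unit is close to $\operatorname{sign}(\lambda_{p+1}+z_j)$, with nearly independent standard Gaussians $z_j$. The average of these signs is close to the teacher's output $\erf(\lambda_{p+1}/\sqrt2)$.

\section{Conclusion}

For saturating activations and noisy labels, the Saad--Solla ODEs describe SGD throughout the half-plane $\kappa+\delta<0$, and for long enough to see the student learn. Our argument uses saturation in an essential way and says nothing about ReLU. It leaves the range $\eta=O(1)$ to \cite{veiga,arnaboldi}. We have not shown that the factor $\sqrt L$ is necessary, nor decided whether the student specializes at later times when $k\ge2$.

\appendix
\section*{Appendix}

Appendix~\ref{app:stoch} deduces Theorem~\ref{th:main} from a deterministic statement, which is proved in Appendix~\ref{app:det}. Both use the Gaussian estimates of Appendix~\ref{app:gauss}, which depend on nothing else and include the well-posedness of \eqref{eq:ode}.

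Throughout, $R=R(\tau)$ and
\[
h=\sqrt{\delta t}=\frac\eta{\sqrt d},\qquad s=\min(R,\eta),\qquad \rho_j=\sqrt{1+q_{jj}},\qquad e_j=e^{-|\lambda_j|/(2K)}.
\]
By (A1), $(1+|\lambda_j|)|\sigma^{(i)}(\lambda_j)|\le Ce_j$ for $i=1,2,3$. All overlap matrices are positive semidefinite with teacher block $P$. We call such a matrix \emph{separated} if $Q_S\succeq(2K)^{-1}I$ whenever $|S|\le2$. For a constant $K_1\ge1$, let $\K(\tau)$ be the convex set of overlap matrices such that
\[
K_1^{-1}R^2\le q_{jj}\le K_1R^2\quad\text{for all }j,\qquad I+Q_S\succeq K_1^{-1}s^2I\quad\text{whenever }|S|\le4 .
\]
We write $\|X\|_\tau^\circ$ for the maximum defining $\|X\|_\tau$ with the entries $j=l$ left out.

\section{Deterministic limit of the overlap process}\label{app:stoch}

A \emph{path} is a right-continuous family of overlap matrices $(\Omega(\tau))_{0\le\tau\le\tau_*}$ with left limits, such that $\Omega(0)$ satisfies (A3). Its remainder and its clocks are
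\[
N(\tau)=\Omega(\tau)-\Omega(0)-\int_0^\tau\psi(\Omega(\tau'))\,d\tau',\qquad H_j(\tau)=\int_0^\tau\frac{d\tau'}{\rho_j(\tau')}.
\]
Set $\Lambda=1+R(\tau_*)/\eta$, so that $R\le\Lambda s$ on $[0,\tau_*]$. Set also
\begin{equation}\label{eq:omega}
\omega=\frac1{Rs^3}+\frac1{\eta s^2},\qquad\text{for which}\qquad\int_0^\tau\omega\le6+\frac{2\tau}{\eta^3}.
\end{equation}
The bound follows from $d\tau=3R^2\,dR$ where $R\le\eta$, and from $\omega\le2/\eta^3$ elsewhere.

\begin{theorem}[Confinement and stability]\label{th:det}
There are constants $\alpha\in(0,1)$, $C_1$, $K_1$ and $\eta_0$ with the following property. Let $\eta\ge\eta_0$, and take a path and a number $Z\ge0$. Call a time $\tau$ \emph{late} if $Z\le\alpha R(\tau)$, and \emph{early} otherwise. Consider the hypotheses
\begin{enumerate}[label=\textup{(H\arabic*)}]
\item $|N_{jl}|\le\alpha\Lambda^{-2}(H_j+H_l)+Z^2$ on $[0,\tau_*]$ for all $j,l\in[p]$;
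\item $Z\le\alpha^2\eta$;
\item the path is separated at all early times.
\end{enumerate}
Then the following hold.
\begin{enumerate}[label=(\roman*)]
\item The case $j=l$ of (H1) implies $\rho_j^2+H_j\le C_1(R^2+Z^2)$ on $[0,\tau_*]$.
\item Under (H1)--(H3), $\Omega(\tau)\in\K(\tau)$ at all late times.
\item Assume (H1)--(H3). Let $\bar\Omega$ solve \eqref{eq:ode} from any overlap matrix satisfying (A3), and put
\[
X(\tau)=R\,\|\Omega(\tau)-\bar\Omega(\tau)\|_\tau,\qquad
F(\tau)=\|\Omega(0)-\bar\Omega(0)\|_\infty+Z+R(\tau)\sup_{\tau'\le\tau}\|N(\tau')\|_\tau .
\]
If $\tau$ is late and $\tau_0$ is the first late time, then
\begin{equation}\label{eq:stab}
X(\tau)\le CF(\tau)+\frac C{R(\tau)}\int_{\tau_0}^\tau\frac F{R^2}+C\int_{\tau_0}^\tau\omega X .
\end{equation}
\end{enumerate}
\end{theorem}

Since $\int_0^\tau R^{-2}\le3R(\tau)$, the middle term of \eqref{eq:stab} is at most a constant times an average of $F$.

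A solution of \eqref{eq:ode} is a path with $N=0$. Taking $Z=0$ gives $\bar\Omega(\tau)\in\K(\tau)$ for all $\tau$, which is the claim on $\bar q_{jj}$ in Theorem~\ref{th:main}. For SGD, fix the final step $n$ and set
\[
\tau_*=nh^2,\qquad t=\frac{\tau_*}{\eta^3}=\frac n{\eta d},\qquad \Omega(\tau)=\Omega^{\lfloor\tau/h^2\rfloor}.
\]
We will verify (H1)--(H3) with a random $Z$. Note that $\Lambda\le2+t^{1/3}$, so powers of $\Lambda$ can be absorbed into $Ce^{Ct}$. We write $\E_\nu$ for expectation given the first $\nu$ samples.

\subsection{Preliminaries: reduction to $t\le\log d$}

For all $j$ simultaneously, $|u_j^n|\le C+C\frac\eta d\sum_{\nu<n}(1+|\zeta^\nu|)|x^\nu|$. Hence
\begin{equation}\label{eq:crude}
\big(\E\|\Omega^n-\bar\Omega(\tau_*)\|_{\tau_*}^2\big)^{1/2}\le C(1+\eta n)^2\le C(1+t)^2d^{4K+2}.
\end{equation}
The risk is bounded, and $\varepsilon\ge h/R(\tau_*)\ge1/(\Lambda\sqrt d)$. So \eqref{eq:main} and \eqref{eq:mainrisk} hold, with $C$ large, if $t\ge\log d$ or if $d$ is below any given constant.

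From now on $t\le\log d$ and $d$ is large. Then $n\le d^{K+2}$, $\Lambda^3\le C\log d$ and $L\le C\log d$. Call an event \emph{negligible} if its probability is at most $Cd^{-D}$. We fix the constant $D\ge1$ so that, by \eqref{eq:crude} and Cauchy--Schwarz, such an event contributes at most $C/d\le C\varepsilon$ to \eqref{eq:main} and \eqref{eq:mainrisk}. The event
\[
\G_0=\{d/2\le|x^\nu|^2\le2d\text{ and }|\zeta^\nu|\le d\text{ for all }\nu<n\}
\]
has negligible complement.

\subsection{Hypotheses (H1) and (H2)}

For a student index $b$, put $\varpi_b=\Lambda$. For a teacher index $b$, put $\varpi_b=1/\eta$, and read $H_b$, $e_b$ and $1/\rho_b$ as zero in this subsection. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^z$ with probability at most $e^{-z}$.

\begin{lemma}\label{lem:mart}
For each $\theta\in(0,1]$ there is a random variable $Y_\theta\ge L$, with $\Prob(Y_\theta>CL+z)\le e^{-z}$ for $z\ge0$, such that on $\G_0$
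\begin{equation}\label{eq:mart}
|N_{jb}(\tau)|\le C\varpi_b\Big[(\theta+d^{-1/2})\big(H_j(\tau)+H_b(\tau)\big)+\frac{h^2Y_\theta}\theta\Big]
\end{equation}
for all $\tau\le\tau_*$, $j\in[p]$ and $b\in[p+k]$. When $b$ is a student index other than $j$, this is asserted only if
\begin{equation}\label{eq:stop}
\max_l\rho_l^2\le2C_1\Lambda^2\eta^2\quad\text{on }[0,\tau_*].
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$ and $b$. If $b$ is a student index other than $j$, stop all sums at the first step where the inequality in \eqref{eq:stop} fails. At step $\nu$, let $\xi$ be the projection of $x$ on the span of $u_j,u_b$, and put
\[
U=1+\zeta^2+|\xi|^2,\qquad \Psi=\frac{g_j\lambda_b+g_b\lambda_j}\eta+g_jg_b,\qquad
V_\nu=\frac{\Omega^{\nu+1}_{jb}-\Omega^\nu_{jb}}{h^2\varpi_b}\,\one\{|x|^2\le2d\}.
\]
Then $\E_\nu\Psi=\psi_{jb}(\Omega^\nu)$ and $|\Psi|+|g_jg_b|\le C\varpi_b(e_j+e_b)U$. For $b=j$ this uses $|\lambda_j\sigma'(\lambda_j)|\le Ce_j$, and for other $b$ it uses $|\lambda_a|\le|u_a||\xi|$ for $a\in\{j,b\}$. By \eqref{eq:step},
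\[
|V_\nu|\le C(e_j+e_b)U,\qquad \Big|V_\nu-\frac\Psi{\varpi_b}\Big|\le C(e_j+e_b)U\,\Big|\frac{|x|^2}d-1\Big| .
\]
If $x_1$ is the coordinate of $x$ along $u_j$, then $\E[(|x|^2-d)^2\mid x_1]=(x_1^2-1)^2+2(d-1)$. Lemma~\ref{lem:loc} therefore gives $\E_\nu[e_j(|x|^2/d-1)^2]\le C/(d\rho_j)$. Put $\pi_\nu=1/\rho_j^\nu+1/\rho_b^\nu$. By Lemma~\ref{lem:loc}, (A2) and Cauchy--Schwarz, for a small constant $c_1$,
\[
\E_\nu\big[V_\nu^2e^{c_1|V_\nu|}\big]\le C\pi_\nu,\qquad \Big|\E_\nu V_\nu-\frac{\psi_{jb}(\Omega^\nu)}{\varpi_b}\Big|\le\frac{C\pi_\nu}{\sqrt d}.
\]
Since $e^y\le1+y+y^2e^{|y|}$,
\[
\E_\nu\exp\Big(\pm c_1\theta\Big(V_\nu-\frac{\psi_{jb}(\Omega^\nu)}{\varpi_b}\Big)\Big)\le\exp\big(C\theta(\theta+d^{-1/2})\pi_\nu\big).
\]
By Ville's inequality, with probability at least $1-2e^{-z}$, for all $m\le n$,
\[
\Big|\sum_{\nu<m}\Big(V_\nu-\frac{\psi_{jb}(\Omega^\nu)}{\varpi_b}\Big)\Big|\le C(\theta+d^{-1/2})\sum_{\nu<m}\pi_\nu+\frac z{c_1\theta}.
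\]
Let $Y_\theta$ be the least $z\ge L$ for which this holds for all $j,b$. A union bound gives its tail. On $\G_0$ the truncation in $V_\nu$ is inactive, and multiplying by $h^2\varpi_b$ gives \eqref{eq:mart} at $\tau=mh^2$. Between these times $N_{jb}$ changes by at most $h^2|\psi_{jb}|\le Ch^2\varpi_b$.
\end{proof}

Take $\theta_0=c\Lambda^{-3}$, with $c$ so small that $C\Lambda(\theta_0+d^{-1/2})\le\alpha\Lambda^{-2}$ for large $d$, where $C\ge1$ is the constant in \eqref{eq:mart}. Define $Z^2=C\Lambda h^2Y_{\theta_0}/\theta_0$. Then
\begin{equation}\label{eq:Z}
Z^2\ge h^2L,\qquad \E Z^2\le C\Lambda^4h^2L,\qquad Z^2\le Ch^2\log^3d\ \text{ outside a negligible event}.
\end{equation}
As $h^2=\eta^2/d$, the last bound gives (H2). On $\G_0$, Lemma~\ref{lem:mart} gives (H1) for $j=l$. Theorem~\ref{th:det}(i) and (H2) then give \eqref{eq:stop}, and the lemma gives (H1) for all $j,l$.

\subsection{Hypothesis (H3)}

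\begin{lemma}\label{lem:sep}
Outside a negligible event, the SGD path is separated at all early times.
\end{lemma}

\begin{proof}
Call unit $j$ \emph{active} at step $\nu$ if $|\lambda_j^\nu|\le C_2\log d$. By (A1) and (A4), we can choose $C_2$ so that on $\G_0$ an inactive unit moves by at most $1/(2nd)$.

Let $I_\nu$ be the indicator that $j$ is active. Then $\E_\nu I_\nu\le C\log d/\rho_j^\nu$ and $\E_\nu e^{I_\nu}\le\exp(2\E_\nu I_\nu)$. By Ville's inequality, outside a negligible event, the number of active steps of each $j$ completed by each time $\tau$ is at most $C(1+H_j(\tau)/h^2)\log d$. At an early time, Theorem~\ref{th:det}(i) and \eqref{eq:Z} give $H_j\le CZ^2\le Ch^2\log^3d$. So each unit has been active at most $C\log^4d$ times.

Outside another negligible event, the projection of $x^\nu$ on the span of $u_j^\nu,u_l^\nu$ has squared norm at most $C\log d$, for all $j,l$ and $\nu<n$.

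Let $|S|\le2$, let $v\in\mathbb R^S$ be a unit vector, and put $y^\nu=\sum_{j\in S}v_ju_j^\nu$. A step adds a multiple of $x^\nu$ to $y^\nu$. Whatever this multiple is,
\[
|y^{\nu+1}|^2\ge|y^\nu|^2-\frac{(y^\nu\cdot x^\nu)^2}{|x^\nu|^2}\ge\Big(1-\frac{C\log d}d\Big)|y^\nu|^2 .
\]
Use this bound when a unit of $S$ is active, and $|y^{\nu+1}-y^\nu|\le1/(nd)$ otherwise. At early times we get, by (A3),
\[
|y^\nu|\ge K^{-1/2}\Big(1-\frac{C\log^5d}d\Big)-\frac1d\ge(2K)^{-1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Let $\G\subset\G_0$ be an event with negligible complement on which (H1)--(H3) and \eqref{eq:stop} hold. Let $\G_\tau=\G\cap\{\tau\text{ is late}\}$.

Fix $\tau\le\tau_*$. If $\G_\tau$ is not empty, then $\theta=h\sqrt L/R(\tau)$ is at most one by \eqref{eq:Z}. On $\G_\tau$ we have $H_j(\tau)\le CR^2$. Apply Lemma~\ref{lem:mart} with this $\theta$, and use $1/\eta\le\Lambda/R$ and $R/\sqrt d\le\Lambda h$:
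\[
\E[F(\tau)\one_{\G_\tau}]\le\E Z+C\Lambda\Big[(\theta+d^{-1/2})R+\frac{h^2L}{\theta R}\Big]\le C\Lambda^2h\sqrt L .
\]
The function $\varphi(\tau)=\E[X(\tau)\one_{\G_\tau}]$ is bounded on $[0,\tau_*]$, by Theorem~\ref{th:det}(ii). The integrals in \eqref{eq:stab} run over late times only. Taking expectations therefore gives
\[
\varphi(\tau)\le C\Lambda^2h\sqrt L+C\int_0^\tau\omega\varphi .
\]
By Gr\"onwall's inequality and \eqref{eq:omega}, $\varphi(\tau_*)\le Ce^{Ct}h\sqrt L$. So $\G_{\tau_*}$ contributes at most $Ce^{Ct}\varepsilon$ to \eqref{eq:main}.

On $\G\setminus\G_{\tau_*}$ we have $Z>\alpha R(\tau_*)$. Theorem~\ref{th:det}(i) and Cauchy--Schwarz then give $\|\Omega^n-\bar\Omega(\tau_*)\|_{\tau_*}\le CZ^2/R(\tau_*)^2$. This has expectation at most $C\Lambda^4\varepsilon^2$, which proves \eqref{eq:main}.

On $\G_{\tau_*}$, Lemma~\ref{lem:lip} bounds the difference of the risks by $C\Lambda^2\|\Omega^n-\bar\Omega(\tau_*)\|_{\tau_*}$. The risk is bounded, and $\tau_*$ is early with probability at most $\E Z/(\alpha R(\tau_*))\le C\Lambda^2\varepsilon$. This proves \eqref{eq:mainrisk}.\qed

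\subsection{Proof of Proposition \ref{prop:lower}}

Constants may now depend on $p$ and $k$. Let $n$ be the step considered and $R=R(nh^2)$, so that $\varepsilon\asymp h/R$. Put $J_\nu=q_{11}^{\nu+1}-q_{11}^\nu$.

\emph{Part (b).} We have $\E_\nu[g_1^2|x|^2/d]\ge\Delta(1-1/d)\,\E_\nu\sigma'(\lambda_1)^2\ge c/\rho_1^\nu$. By \eqref{eq:step} and \eqref{eq:size}, $\E_\nu J_\nu\ge ch^2/\rho_1^\nu$ when $\eta_0$ is large. Hence $\E q_{11}^n\ge\E q_{11}^1\ge ch^2$. Since $\bar q_{11}\le CR^2$, the claim follows for large $h/R$.

\emph{Part (a).} Here $n\asymp R^3/h^2$, $R\le2\eta$ and $d^{-1/2}\le2h/R$. In particular $d$ is large. Fix a small $\vartheta\in(0,1/2)$, let $m=\lfloor\vartheta n\rfloor$, and consider the steps $n-m\le\nu<n$. When $h/R$ is small in terms of $\vartheta$, we have $m\asymp\vartheta R^3/h^2$ and $m\ge R$. The constants below do not depend on $\vartheta$.

By the preceding subsection, the event $\mathcal A$ that $\Omega^\nu\in\K(\nu h^2)$ at all these steps has probability at least $1-Ch/R$. When $\Omega^\nu\in\K(\nu h^2)$, we claim that
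\begin{equation}\label{eq:moments}
\operatorname{Var}_\nu J_\nu\asymp h^4/R,\qquad \E_\nu J_\nu^4\le Ch^8/R .
\end{equation}
The upper bounds follow from $|J_\nu|\le Ch^2e_1(1+\zeta^2)(1+|x|^2/d)$ and Lemma~\ref{lem:loc}. For the lower bound, the Paley--Zygmund inequality gives $\Prob(|\Er|\ge c\mid x)\ge c$. So with conditional probability at least $c/R$, we have $|\Er|\ge c$, $|x|^2\ge d/2$, and $|\lambda_1|$ below a small constant. On this event $J_\nu\ge c_2h^2$ for a constant $c_2>0$. With conditional probability at least $c$, we have $|\zeta|\le2$, $|x|^2\le2d$, and $|\lambda_1|$ above a large constant. On this event $|J_\nu|\le c_2h^2/2$. This proves \eqref{eq:moments}.

Let $\mathcal M$ be the sum over our $m$ steps of $J_\nu-\E_\nu J_\nu$, where a term is replaced by an independent random sign times $h^2/\sqrt R$ whenever $\Omega^\nu\notin\K(\nu h^2)$. Condition on the first $n-m$ samples. Then $\mathcal M$ is centred, with variance $\asymp mh^4/R\asymp\vartheta h^2R^2$. Martingale differences $D_\nu$ satisfy $\E(\sum D_\nu)^4\le C\,\E(\sum\E_\nu D_\nu^2)^2+C\sum\E D_\nu^4$ \cite{burkholder}. As $m\ge R$, this gives $\E\mathcal M^4\le C(\E\mathcal M^2)^2$. Consequently $\E(\mathcal M-y)^4\le C(\E(\mathcal M-y)^2)^2$ for every $y$ determined by the first $n-m$ samples. By Paley--Zygmund,
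\begin{equation}\label{eq:pz}
\Prob\big(|\mathcal M-y|\ge c_3\sqrt\vartheta\,hR\big)\ge c_3 .
\end{equation}

Take $y=z-q_{11}^{n-m}-h^2\sum_\nu\psi_{11}(\bar\Omega(\nu h^2))$. On $\mathcal A$,
\[
q_{11}^n-z=\mathcal M-y+W,\qquad W=\sum_\nu\big(\E_\nu J_\nu-h^2\psi_{11}(\bar\Omega(\nu h^2))\big).
\]
As in Lemma~\ref{lem:mart}, $|\E_\nu J_\nu-h^2\psi_{11}(\Omega^\nu)|\le Ch^2/(R\sqrt d)$ on $\mathcal A$. By Lemma~\ref{lem:lip}, $\psi_{11}$ is $C/R$-Lipschitz on $\K(\nu h^2)$ for $\|\cdot\|_{\nu h^2}$. Theorem~\ref{th:main} now gives
\[
\E[|W|\one_{\mathcal A}]\le Cmh^3/R^2\le C\vartheta hR .
\]
By \eqref{eq:pz} and Markov's inequality, $|q_{11}^n-z|\ge\frac12c_3\sqrt\vartheta\,hR$ with probability at least $c_3-C\sqrt\vartheta-Ch/R$. Choose $\vartheta$ small, and then $h/R$ small.\qed

\section{Perturbations of the ODEs}\label{app:det}

We prove Theorem~\ref{th:det}. In the proofs of (i) and (ii), $c$ and $C$ do not depend on $\alpha$, on $K_1$, or on the constant $\beta$ introduced below.

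\subsection{Growth of the norms: part (i)}

By \eqref{eq:diag} and (H1), for small $\alpha$,
\begin{equation}\label{eq:qH}
1+cH_j-Z^2\le\rho_j^2\le C+CH_j+Z^2 .
\end{equation}
Once $cH_j\ge2Z^2$, it follows that $\dot H_j=1/\rho_j\le C(1+H_j)^{-1/2}$. Hence $(1+H_j)^{3/2}\le(1+CZ^2)^{3/2}+C\tau$. Together with \eqref{eq:qH}, this proves (i).

\subsection{Separation of the units: part (ii)}

Let $\tau$ be late. By (i), $\rho_j\le CR(\tau)$ on $[0,\tau]$, so $H_j(\tau)\ge c\tau/R\ge c(R^2-1)$. Using \eqref{eq:qH}, (H1), $Z\le\alpha s$ and $R\le\Lambda s$, we obtain at every late time
\begin{equation}\label{eq:late}
c(R^2-1)\le H_j\le CR^2,\qquad \rho_j\asymp R,\qquad \sup_{\tau'\le\tau}|N_{jl}(\tau')|\le C\alpha s^2 .
\end{equation}
Fix $|S|\le4$ and a unit vector $v\in\mathbb R^S$, and put $V=v^\top Q_Sv$. At any time when the path is separated, Lemma~\ref{lem:ell} and the first bound in \eqref{eq:size} give
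\begin{equation}\label{eq:Vdrift}
v^\top\psi_Sv\ge\sum_{j\in S}\frac1{\rho_j}\Big(cv_j^2-\frac{C\sqrt V}\eta\Big).
\end{equation}
We choose a small constant $\beta$, then $\alpha$ small in terms of $\beta$, and then $\eta_0\ge2/\beta$. Suppose that $\tau$ is late and that the path is separated on $[0,\tau)$.

\emph{Case 1: $V\le\beta^2\eta^2$ on $[0,\tau)$.} Integrating \eqref{eq:Vdrift} and using \eqref{eq:late},
\[
V(\tau)\ge V(0)+c(R^2-1)-C(\alpha+\beta)R^2\ge V(0)+\frac c2(R^2-1)-\frac1{4K}.
\]

\emph{Case 2: $V>\beta^2\eta^2$ at some times in $[0,\tau)$.} At such a time, (i) and (H2) give $R\ge c\beta\eta\ge\alpha\eta$, so the time is late by (H2). Let $\tau_1$ be the supremum of these times. On $(\tau_1,\tau)$ we have $\rho_j\asymp R$ and $V\le\beta^2\eta^2$, so \eqref{eq:Vdrift} is at least $(c-C\beta)/R\ge0$. Integrate from times tending to $\tau_1$ at which $V>\beta^2\eta^2$. By \eqref{eq:late},
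\[
V(\tau)\ge\beta^2\eta^2-C\alpha\eta^2\ge\beta^2\eta^2/2\ge2 .
\]

In both cases $1+V(\tau)\ge c\beta^2s^2$. If $|S|\le2$, then also $V(\tau)\ge3/(4K)$, by (A3).

Suppose that separation fails at some time, and let $\tau$ be the infimum of such times. It is late by (H3). We have just shown that $Q_S(\tau)\succeq\frac3{4K}I$ for $|S|\le2$, which contradicts right-continuity. So the path is always separated, and $1+V\ge c\beta^2s^2$ at all late times. Finally, $q_{jj}\ge1/(2K)$ and $\rho_j\asymp R$ give $q_{jj}\asymp R^2$. This proves (ii) and fixes $K_1$. From here on, constants may depend on $\alpha$ and $K_1$.

\subsection{Stability: part (iii)}

By (ii), $\bar\Omega(\tau)\in\K(\tau)$ for all $\tau$. While $R\le\eta$, \eqref{eq:size} and \eqref{eq:det} give $|\psi_{jl}(\bar\Omega)|\le C/R^2+C/\eta$ for $j\ne l$, and $|\psi_{j,p+r}(\bar\Omega)|\le C/(\eta R)$. Integration yields
\begin{equation}\label{eq:chi}
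\|\bar\Omega(\tau)\|_\tau^\circ\le C\Big(\frac1R+\frac R\eta\Big).
\end{equation}
For $R>\eta$ this also holds, because the left side is bounded.

Put $E=\Omega-\bar\Omega$ and $X^\circ=R\|E\|_\tau^\circ$. For late $\tau$,
\begin{equation}\label{eq:E}
E(\tau)=E(\tau_0)+N(\tau)-N(\tau_0)+\int_{\tau_0}^\tau\big(\psi(\Omega)-\psi(\bar\Omega)\big).
\end{equation}
If $\tau_0>0$, then $R(\tau_0)=Z/\alpha$, so $|E_{jl}(\tau_0)|\le CZ^2\le CZR(\tau)$ and $|E_{j,p+r}(\tau_0)|\le CZ$. Whether or not $\tau_0=0$, we therefore have $R(\tau)\|E(\tau_0)\|_\tau\le CF(\tau)$.

At late times, Lemma~\ref{lem:lip}(a) bounds the integrand in \eqref{eq:E} by $CR\omega X$ for the entries $(j,l)$ with $j\ne l$, and by $C\omega X$ for the entries $(j,p+r)$. Since $R$ is increasing,
\begin{equation}\label{eq:off}
X^\circ(\tau)\le CF(\tau)+C\int_{\tau_0}^\tau\omega X .
\end{equation}
For the diagonal, Lemma~\ref{lem:lip} and \eqref{eq:chi} give a bounded function $\Gamma_j\ge0$ such that
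\[
|\psi_{jj}(\Omega)-\psi_{jj}(\bar\Omega)+\Gamma_jE_{jj}|\le\frac C{s^2}\Big[X^\circ+\Big(\frac1R+\frac R\eta\Big)X\Big]\le\frac{CX^\circ}{R^2}+CR\omega X .
\]
The last step uses $s^{-2}\le R^{-2}+R\omega$ and $X^\circ\le X$.

If $y(\tau)=f(\tau)-\int_{\tau_0}^\tau\Gamma y$ with $\Gamma\ge0$, then
\[
y(\tau)=f(\tau)-\int_{\tau_0}^\tau\Gamma(\tau')\,e^{-\int_{\tau'}^\tau\Gamma}f(\tau')\,d\tau',\qquad\text{so}\qquad |y(\tau)|\le2\sup_{[\tau_0,\tau]}|f| .
\]
Applied to the diagonal of \eqref{eq:E}, this gives
\[
\frac{|E_{jj}(\tau)|}{R(\tau)}\le CF(\tau)+\frac C{R(\tau)}\int_{\tau_0}^\tau\frac{X^\circ}{R^2}+C\int_{\tau_0}^\tau\omega X .
\]
Insert \eqref{eq:off} and use $\int_0^\tau R^{-2}\le3R(\tau)$. Together with \eqref{eq:off} itself, this proves \eqref{eq:stab}.\qed

\section{Estimates on the local fields}\label{app:gauss}

We realize an overlap matrix as the Gram matrix of vectors $u_a$ in some Euclidean space, with $\lambda_a=u_a\cdot x$ and $x$ standard Gaussian.

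\subsection{Size of the drift}

\begin{lemma}\label{lem:loc}
Let $\xi$ be the projection of $x$ on a subspace of dimension at most $6$, and let $J\subset[p]$ with $|J|\le2$. Then
\[
\E\Big[e^{|\xi|^2/4}\prod_{j\in J}e_j\Big]\le C\det(I+Q_J)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $J'\subset J$ with $\det Q_{J'}>0$, the empty determinant being one. Drop the factors $e_j\le1$ with $j\notin J'$, and enlarge the subspace so that it contains the $u_j$ with $j\in J'$. The directions orthogonal to these vectors contribute a constant. On their span, the Gaussian density times $e^{|y|^2/4}$ is bounded. Changing variables to $(\lambda_j)_{j\in J'}$ then bounds the expectation by $C(\det Q_{J'})^{-1/2}$. Conclude with $\det(I+Q_J)=\sum_{J'\subset J}\det Q_{J'}$.
\end{proof}

Since $\Er_0$ is bounded, the lemma gives, for any vector $y$ and any $l\ne j$,
\begin{equation}\label{eq:size}
|\E[g_j\,y\cdot x]|\le\frac{C|y|}{\rho_j},\qquad |A_{jj}|+B_{jj}\le\frac C{\rho_j},\qquad |B_{jl}|\le C\det(I+Q_{\{j,l\}})^{-1/2}.
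\end{equation}
As $\sigma'(0)\ne0$, we also have $B_{jj}\ge\Delta\,\E\sigma'(\lambda_j)^2\ge c/\rho_j$. For $\eta\ge\eta_0$ with $\eta_0$ large, it follows that
\begin{equation}\label{eq:diag}
c/\rho_j\le\psi_{jj}\le C/\rho_j .
\end{equation}

\subsection{Ellipticity of the noise term}

\begin{lemma}\label{lem:ell}
If $\Omega$ is separated, $|S|\le4$ and $v\in\mathbb R^S$, then $v^\top B_Sv\ge c\sum_{j\in S}v_j^2/\rho_j$.
\end{lemma}

\begin{proof}
We have $v^\top B_Sv\ge\Delta\,\E f(x)^2$, where $f(x)=\sum_{l\in S}v_l\sigma'(u_l\cdot x)$. Fix $j\in S$, and let $S'=S\setminus\{j\}$. For $l\in S'$, separation shows that $u_j$ is at distance at least $(2K)^{-1/2}$ from the line spanned by $u_l$. So there is a vector $z_l$ with
\[
z_l\cdot u_l=0,\qquad z_l\cdot u_j=1,\qquad |z_l|^2\le2K .
\]
A finite difference along $z_l$ removes the $l$-th term of $f$. With $z_T=\sum_{l\in T}z_l$, this gives
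\begin{equation}\label{eq:diff}
\sum_{T\subset S'}(-1)^{|S'|-|T|}f(x+z_T)=v_j\,\phi(\lambda_j),
\end{equation}
where $\phi$ is the forward difference of $\sigma'$ of order $|S'|$ and unit step. A periodic function vanishing at infinity is zero, so by induction on the order, $\phi\not\equiv0$. Hence $|\phi|\ge c$ on a bounded interval $\mathcal I$ depending only on $\sigma$ and $|S'|$.

Since $q_{jj}\ge1/(2K)$, we have $\Prob(\lambda_j\in\mathcal I)\ge c/\rho_j$. Given a value of $\lambda_j$ in $\mathcal I$, each $z_l\cdot x$ is Gaussian with bounded mean $\lambda_j/q_{jj}$ and bounded variance. So for a large constant $C_3$, the event
\[
\mathcal A=\{\lambda_j\in\mathcal I,\ |z_l\cdot x|\le C_3\text{ for all }l\in S'\}
\]
has probability at least $c/\rho_j$. On $\mathcal A$, the Gaussian density at $x$ is at most $C$ times its value at $x+z_T$. Therefore $\E[f(x+z_T)^2\one_{\mathcal A}]\le C\,\E f^2$. Squaring \eqref{eq:diff} and integrating over $\mathcal A$ gives $v_j^2/\rho_j\le C\,\E f^2$. Sum over $j$.
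\end{proof}

\subsection{Regularity of the drift}

We use the Gaussian interpolation formula \cite{price}. Let $f$ be $C^2$, with derivatives of order at most two of polynomial growth. Let $\Sigma_\theta=(1-\theta)\Sigma_0+\theta\Sigma_1$ be covariance matrices, possibly singular. Then
\begin{equation}\label{eq:price}
\E_{\Sigma_1}f-\E_{\Sigma_0}f=\frac12\sum_{a,b}(\Sigma_1-\Sigma_0)_{ab}\int_0^1\E_{\Sigma_\theta}[\partial_a\partial_bf]\,d\theta .
\end{equation}

\paragraph{Well-posedness --}
By \eqref{eq:price}, $\psi$ is locally Lipschitz on the positive semidefinite cone. If $\Omega v=0$, then $v\cdot\lambda=0$ almost surely, so $v^\top\psi(\Omega)v=\E(v\cdot g)^2\ge0$. This says that $\psi(\Omega)$ lies in the tangent cone at $\Omega$. By Nagumo's theorem \cite{nagumo}, a locally Lipschitz field with this property on a closed convex set has a unique local solution in the set from each starting point. The teacher block is constant and $\psi_{jj}\le C$, so the solution is global.

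\medskip
On $\K(\tau)$, the larger eigenvalue of $I+Q_{\{j,l\}}$ is at least $cR^2$ and the smaller is at least $cs^2$. Thus
\begin{equation}\label{eq:det}
\det(I+Q_{\{j,l\}})^{-1/2}\le\frac C{Rs}\qquad(j\ne l).
\end{equation}

\begin{lemma}\label{lem:lip}
Let $\Omega,\Omega'\in\K(\tau)$ and $\epsilon=\|\Omega-\Omega'\|_\tau$. Primes denote values at $\Omega'$, and constants may depend on $K_1$.
\begin{enumerate}[label=(\alph*)]
\item For all $j,l,r$, with $j\ne l$ in the last bound,
\[
|\risk-\risk'|+|A_{jl}-A'_{jl}|\le\frac{C\epsilon R^2}{s^2},\qquad
|A_{j,p+r}-A'_{j,p+r}|+|B_{jj}-B'_{jj}|\le\frac{C\epsilon R}{s^2},\qquad
|B_{jl}-B'_{jl}|\le\frac{C\epsilon R}{s^3}.
\]
\item With $\Gamma_j=B'_{jj}/\big(q_{jj}+(q_{jj}q'_{jj})^{1/2}\big)\ge0$,
\[
|B_{jj}-B'_{jj}+\Gamma_j(q_{jj}-q'_{jj})|\le\frac{CR}{s^2}\Big[\|\Omega-\Omega'\|_\tau^\circ+\Big(\|\Omega'\|_\tau^\circ+\frac1R\Big)\epsilon\Big].
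\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(a)} Average over $\zeta$ and expand $\Er_0$. Each of $\risk$, $A_{jl}/R$, $A_{j,p+r}$ and $B_{jl}$ becomes a linear combination of terms $\E[\Phi(\lambda_S)G(y)]$, and the absolute values of the coefficients have sum at most $C$. In each term:
\begin{itemize}
\item $S\subset[p]$ has at most four elements, and $\Phi$ is the product of the factors $\sigma$ and $\sigma'$ evaluated at student fields;
\item $y$ has at most two coordinates, each a teacher field or a student field divided by $R$;
\item $G$ is a product of factors $\sigma(y_i)$ and of at most one linear factor $y_i$.
\end{itemize}
Let $J\subset S$ be the set of indices that carry a factor $\sigma'$. Then $\Phi$ and its derivatives of order at most two are bounded by $C\prod_{j\in J}e_j$. We claim that on $\K(\tau)$, for partial derivatives of orders $i$ and $i'$ with $i+i'\le2$,
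\begin{equation}\label{eq:ibp}
\big|\E[\partial^i\Phi(\lambda_S)\,\partial^{i'}G(y)]\big|\le Cs^{-i}\det(I+Q_J)^{-1/2}.
\end{equation}

If $s^2\le2K_1$, this follows directly from Lemma~\ref{lem:loc}. Otherwise $Q_S\succeq s^2I/(2K_1)$, and the dual basis $(z_j)_{j\in S}$ of $(u_j)_{j\in S}$ satisfies $|z_j|\le C/s$. The derivative of $x\mapsto\Phi(\lambda_S)$ along $z_j$ is $\partial_j\Phi(\lambda_S)$. Integrate by parts $i$ times in $x$, along these vectors. Each derivative falls on the Gaussian density or on $G$, and the linear map $x\mapsto y$ has bounded norm. The left side of \eqref{eq:ibp} is thus at most $Cs^{-i}\,\E[|\Phi|(1+|\xi|)^3]$, where $\xi$ is the projection of $x$ on the span of the at most six vectors involved. Lemma~\ref{lem:loc} gives \eqref{eq:ibp}.

Apply \eqref{eq:price} to the vector $(\lambda_S,y)$ along the segment from $\Omega'$ to $\Omega$, which lies in $\K(\tau)$. A covariance entry with $i$ indices in $\lambda_S$ and $2-i$ indices in $y$ changes by at most $\epsilon R^i$. By \eqref{eq:ibp}, each term changes by at most $C\epsilon(R/s)^2$ times the supremum of $\det(I+Q_J)^{-1/2}$. For $|J|=0,1,2$, this supremum is at most $1$, $C/R$ and $C/(Rs)$ respectively. This proves (a).

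\emph{(b)} Let $t_l=(q_{ll}/q'_{ll})^{1/2}$. Then $t_l\asymp1$ and $|\log t_l|\le C\epsilon$. For $\theta\in[0,1]$, let $\Omega_\theta$ be obtained from $\Omega'$ by multiplying each student vector $u'_l$ by $t_l^\theta$. These matrices lie in $\K(\tau)$ with a larger constant $K_1$. The matrices $\Omega_1$ and $\Omega$ have the same diagonal, so
\begin{equation}\label{eq:rescale}
\|\Omega-\Omega_1\|_\tau\le\|\Omega-\Omega'\|_\tau^\circ+C\epsilon\|\Omega'\|_\tau^\circ .
\end{equation}
Write $B_{jj}=\E f(\lambda)$ with $f=\sigma'(\lambda_j)^2(\Er_0^2+\Delta)$. Along $\Omega_\theta$,
\[
\frac d{d\theta}\big(\sqrt{q_{jj}}\,B_{jj}\big)=\sqrt{q_{jj}}\,\Big(\log t_j\;\E[\partial_j(\lambda_jf)]+\sum_{l\ne j}\log t_l\;\E[\lambda_l\partial_lf]\Big).
\]
The proof of \eqref{eq:ibp} applies equally to $\lambda_j\Phi$. With $i=1$ and $i'=0$, it bounds the first expectation by $C/(Rs)$. For $l\ne j$ we have $|\lambda_l\partial_lf|\le Ce_je_l/p$, which has expectation at most $C/(pRs)$. The derivative is therefore $O(\epsilon/s)$. Integrating and dividing by $\sqrt{q_{jj}}$,
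\[
B_{jj}(\Omega_1)=\frac{B'_{jj}}{t_j}+O\Big(\frac\epsilon{Rs}\Big)=B'_{jj}-\Gamma_j(q_{jj}-q'_{jj})+O\Big(\frac\epsilon{s^2}\Big).
\]
Bound $B_{jj}(\Omega)-B_{jj}(\Omega_1)$ by (a) and \eqref{eq:rescale} to conclude.
\end{proof}

\section{Initial conditions and the symmetric solution}\label{app:sym}

We prove Theorem~\ref{th:learn}. Constants may depend on $k$. Put $v_a=u_a/\sqrt{1+\Omega_{aa}}$ and $c_{ab}=v_a\cdot v_b$. For $\sigma(z)=\erf(z/\sqrt2)$,
\begin{equation}\label{eq:erf}
\E[\sigma(\lambda_a)\sigma(\lambda_b)]=\frac2\pi\arcsin c_{ab},\qquad
\E[\sigma'(\lambda_j)\sigma(\lambda_b)\,x]=\frac2{\pi\rho_j}\,\frac{v_b-c_{jb}v_j}{\sqrt{1-c_{jb}^2}} .
\end{equation}
The first identity is classical \cite{saad}. The second is its gradient in the first weight vector, with the second held fixed.

\subsection{Before learning: part (a)}

Expand $\risk(\bar\Omega)$ using \eqref{eq:erf}. The teacher--teacher terms sum to $1/(6k)$. Since $c_{jj}=1-\rho_j^{-2}$, the diagonal student terms sum to $1/(2p)+O(1/R)$. By \eqref{eq:chi}, the remaining terms sum to $O(1/R+R/\eta)$. For $t\le1$ we have $R/\eta\le t^{1/3}+2/R$. Part (a) follows from \eqref{eq:mainrisk}.

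\subsection{Loss of memory of the initial condition}

Let $\hat\Omega$ solve \eqref{eq:ode} from $Q=I_p$ and $M=0$. Apply \eqref{eq:stab} to this path, with $Z=0$ and $N=0$. Gr\"onwall's inequality gives $\|\hat\Omega-\bar\Omega\|_\tau\le Ce^{Ct}/R$. For $t\ge1$ we have $R\ge\eta$, so Lemma~\ref{lem:lip}(a) and \eqref{eq:mainrisk} give
\[
\E|\risk(\Omega^\nu)-\risk(\hat\Omega(\tau))|\le Ce^{Ct}\big(1/\eta+\sqrt{L/d}\big).
\]
It remains to prove that
\begin{equation}\label{eq:goal}
|\risk(\hat\Omega(\tau))-\risk_k|\le C(t^{-2/3}+\epsilon_1),\qquad \epsilon_1=1/p+\eta^{-1/2}.
\end{equation}
As the risk is bounded, we may assume that $\epsilon_1$ is below a small constant. In particular $p\ge3$.

\subsection{The symmetric solution: part (b)}

By uniqueness, $\hat\Omega$ is invariant under permutations of the student units and of the teacher units. In this subsection we write
\[
a=c_{j,p+r},\qquad b=c_{jl}\ \ (j\ne l),\qquad \rho=\rho_j,\qquad b_1=c_{jj}=1-\rho^{-2},
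\]
and a prime denotes $\frac\pi2\eta\rho^2\frac d{d\tau}$. Put $T(z)=z/\sqrt{1-z^2}$, $\phi(z)=\sqrt{(1-z)/(1+z)}$ and $\bar p=1-1/p$. From \eqref{eq:ode},
\[
\frac{da}{d\tau}=\frac{\E[g_jx]\cdot v_{p+r}}{\eta\rho}-\frac{a\psi_{jj}}{2\rho^2},\qquad
\frac{db}{d\tau}=\frac{2\,\E[g_jx]\cdot v_l}{\eta\rho}+\frac{B_{jl}-b\psi_{jj}}{\rho^2}.
\]
Substituting \eqref{eq:erf} gives the exact equations
\begin{align}
a'&=\frac{1/(2k)-a^2}{\sqrt{1-a^2}}-\bar p\,a\phi(b)-\mu a,\label{eq:a}\\
\frac{b'}2&=(1-b)T(a)-\bar p\,b\phi(b)-\frac{b_1-b}{p\sqrt{1-b^2}}-\mu b+\iota,\label{eq:b}
\end{align}
where $\mu=\frac\pi4\eta\psi_{jj}+\phi(b_1)/p$ and $\iota=\frac\pi4\eta B_{jl}$. By \eqref{eq:diag} and $0\le\phi(b_1)\le1/\rho$, we have $\mu\asymp\eta/R$. By \eqref{eq:size} and \eqref{eq:det}, $|\iota|\le C\mu/s$.

\paragraph{An invariant region --}
We have $a\ge0$ at all times, because $a(0)=0$ and $a'>0$ when $a=0$. Positive semidefiniteness gives $a\le1/\sqrt2$ and $-1/2\le b\le b_1$. From now on, consider the times at which $R\ge\sqrt\eta$. Then $|\iota|\le C\mu\eta^{-1/2}$. At the first such time, $|a|+|b|\le C\eta^{-1/2}$ by \eqref{eq:chi}.

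The first two terms on the right of \eqref{eq:b} sum to $(1-b)(T(a)-\bar p\,T(b))$. At $b=0.9$ this is negative, since $T(a)\le1$, $\bar p\ge2/3$ and $T(0.9)>2$. The remaining terms then have a nonpositive sum. Hence $b\le0.9$ throughout.

\paragraph{Reduction to one variable --}
Let $z=b-2ka^2$. Subtracting $2ka$ times \eqref{eq:a} from \eqref{eq:b} gives
\[
\frac{z'}2=-\big[T(a)+\bar p\,\phi(b)+\mu\big]z+O\big(1/p+\mu\eta^{-1/2}\big).
\]
The bracket is at least $c+\mu$, and initially $|z|\le C\eta^{-1/2}$. So $|z|\le C\epsilon_1$ throughout, and in particular $2ka^2\le0.95$.

Put $y=2ka$, so that $b=ay+O(\epsilon_1)$. Equation \eqref{eq:a} becomes
\[
y'=(1-ay)\Big[\frac1{\sqrt{1-a^2}}-\frac y{\sqrt{1-a^2y^2}}\Big]+O(\mu+\epsilon_1).
\]
For fixed $a$, the map $y\mapsto y/\sqrt{1-a^2y^2}$ has derivative at least one. Also $1-ay\ge0.05$. The variable $\varrho=R/\eta$ satisfies $\varrho'=\pi\rho^2/(6R^2)\asymp1$. Therefore, almost everywhere,
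\[
\frac d{d\varrho}|y-1|\le-c\,|y-1|+C\Big(\frac1\varrho+\epsilon_1\Big).
\]
Integrate from $\varrho=1$, where $y$ is bounded. Since $\varrho\ge t^{1/3}$, we obtain $|a-1/(2k)|\le C(t^{-1/3}+\epsilon_1)$.

\paragraph{Population risk --}
By \eqref{eq:erf} and the bound on $z$,
\[
\risk(\hat\Omega)=\frac1{6k}+\frac1\pi\big[\arcsin(2ka^2)-2\arcsin a\big]+O(\epsilon_1).
\]
The bracket is smooth on $\{2ka^2\le0.95\}$. At $a=1/(2k)$ it equals $-\arcsin\frac1{2k}$ and its derivative vanishes. Taylor's formula gives \eqref{eq:goal}, and Theorem~\ref{th:learn} follows.\qed

\end{document}
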